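# A Duality-Free Proof of the Regularization Theorem for Multivariate Linear Regression under the Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the theorem of Chen and Paschalidis that links *Distributionally Robust Optimization (DRO)* to regularization in *Multivariate Linear Regression (MLR)*, after a necessary correction. The theorem equates a constant $\kappa$, defined by the conjugate of the loss, with a column norm of the coefficient matrix. This equality is false in general, as a $2\times2$ example shows. We compute $\kappa$ exactly and prove that the column norm bounds it from above, which is all that the regularized formulation requires. The proof uses no linear programming duality, biconjugation, or separation theorem. We also determine the metrics for which the published equality holds for every coefficient matrix.**

## I. INTRODUCTION

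We consider *Multivariate Linear Regression (MLR)*, in which responses $\mathbf y\in\mathbb R^K$ are explained by predictors $\mathbf x\in\mathbb R^p$ through the model
$$\mathbf y=\mathbf B'\mathbf x+\boldsymbol\eta,$$
with coefficients $\mathbf B=(B_{ij})\in\mathbb R^{p\times K}$ and noise $\boldsymbol\eta$. *Distributionally Robust Optimization (DRO)* judges $\mathbf B$ by its largest expected loss over a Wasserstein ball of radius $\epsilon$ around the data. For a convex loss, this exceeds the training loss by at most $\epsilon\kappa$, where $\kappa$ is the radius of the domain of the conjugate loss [2, Theorem 6.3]. The main theorem of Chen and Paschalidis [1, Theorem II.3] evaluates $\kappa$ for the $\ell_1$ loss. It asserts that
$$\kappa=\|\mathbf v\|_*,\qquad \mathbf v\triangleq(v_1,\dots,v_p,1,\dots,1)\in\mathbb R^{p+K},\quad v_i\triangleq\sum_{j=1}^K|B_{ij}|. \tag{1}$$

One approach to $\kappa$ first finds the domain of the conjugate. The proof in [1], which extends the single-response result of [3], writes the conjugate as a linear program with $2K$ constraints, applies strong duality, and estimates the dual feasible points coordinate by coordinate. Another approach identifies $\kappa$ with the Lipschitz modulus of the loss; see [4, Corollary 13.3.3] and the proof of [5, Proposition 6.17]. This is the shortest earlier route known to us. It relies on the Fenchel–Moreau biconjugation theorem, and hence on separation of convex sets. Among later papers on MLR, [6] derives the column norm as a relaxation for Lipschitz losses. In [7], duality yields an exact induced-norm regularizer when the loss and the metric use the same $\ell_q$ norm.

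Equality (1) cannot be proved as published, because it is false (Example 1). The argument in [1] establishes only $\kappa\le\|\mathbf v\|_*$. We prove this inequality for every norm and matrix allowed in [1], and the same few lines give the true value of $\kappa$. The simplification is that the domain of the conjugate never has to be found. Scaling bounds its radius, and one of finitely many explicit points attains the bound. The ingredients are classical and are credited where they appear. We are not aware of an earlier counterexample to (1), or of an earlier description of when it holds.

Section II contains the proof, the resulting DRO reformulation, and the cases of equality. Section III examines the prediction bounds of [1], and Section IV concludes.

**Notational conventions:** Vectors are columns, and a prime marks transposition. Absolute values and inequalities act on vectors coordinatewise. We write $\mathbf e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\mathcal S\triangleq\{-1,1\}^K$. As in [1], the norm $\|\cdot\|$ on $\mathbb R^{p+K}$ is *absolute*, meaning that $\|\,|\mathbf z|\,\|=\|\mathbf z\|$. It is otherwise arbitrary. Its dual is $\|\boldsymbol\theta\|_*\triangleq\max_{\|\mathbf z\|\le1}\boldsymbol\theta'\mathbf z$.

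## II. FORMULATION

We first compute $\kappa$ and the worst-case loss, and then compare the answer with (1).

### A. The Wasserstein DRO Regularizer

Put $\mathbf z=(\mathbf x,\mathbf y)$ and $\tilde{\mathbf B}=(-\mathbf B',\mathbf I_K)$, so that $\mathbf v$ lists the absolute column sums of $\tilde{\mathbf B}$. The loss, its conjugate, and the constant of interest are
$$h(\mathbf z)\triangleq\|\tilde{\mathbf B}\mathbf z\|_1,\qquad h^*(\boldsymbol\theta)\triangleq\sup_{\mathbf z\in\mathbb R^{p+K}}\{\boldsymbol\theta'\mathbf z-h(\mathbf z)\},\qquad \kappa\triangleq\sup\{\|\boldsymbol\theta\|_*:h^*(\boldsymbol\theta)<\infty\}.$$
The following is the corrected form of [1, Theorem II.3].

**Theorem II.1.** *For every $\mathbf B$,*
$$\kappa=\max_{\|\mathbf z\|\le1}h(\mathbf z)=\max_{\mathbf s\in\mathcal S}\|\tilde{\mathbf B}'\mathbf s\|_*\le\|\mathbf v\|_*.$$

*Proof.* If $h^*(\boldsymbol\theta)<\infty$, then $\boldsymbol\theta'\mathbf z\le h(\mathbf z)$ for all $\mathbf z$, since scaling $\mathbf z$ would make any positive difference arbitrarily large. Also,
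$$h(\mathbf z)=\max_{\mathbf s\in\mathcal S}(\tilde{\mathbf B}'\mathbf s)'\mathbf z. \tag{2}$$
Maximizing these two relations over $\|\mathbf z\|\le1$ gives
$$\kappa\le\max_{\|\mathbf z\|\le1}h(\mathbf z)=\max_{\mathbf s\in\mathcal S}\|\tilde{\mathbf B}'\mathbf s\|_*.$$
The right side is at most $\kappa$, because (2) shows that $h^*(\tilde{\mathbf B}'\mathbf s)\le0$ for each $\mathbf s\in\mathcal S$. Finally, the triangle inequality gives $h(\mathbf z)\le\mathbf v'|\mathbf z|$, which is at most $\|\mathbf v\|_*\|\mathbf z\|$ since the norm is absolute. □

*Remark 2.1:* The scaling step is the textbook one for the conjugate of a norm [8, Example 3.26]. Sign vectors are the standard way to express an induced norm into $\ell_1$ [9]. The last sentence of the proof is the estimate of [1, Corollary II.2], reproved here. What has been removed is the claim that *every* $\boldsymbol\theta$ with $h^*(\boldsymbol\theta)<\infty$ equals $\tilde{\mathbf B}'\mathbf w$ for some $\mathbf w\in[-1,1]^K$. That claim is where [1] needs linear programming duality. The proof also avoids the monotonicity of the dual norm, which [1] uses implicitly.

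To pass from $\kappa$ to DRO, [1] invokes [2, Theorem 6.3]. We prove the required case directly. Let $\hat{\mathbb P}_N$ be the empirical distribution of samples $\mathbf z_1,\dots,\mathbf z_N$ in a Borel set $\mathcal Z\subseteq\mathbb R^{p+K}$. Let $W_1(\mathbb Q,\hat{\mathbb P}_N)$ be the infimum of $\mathbb E\|\mathbf z-\hat{\mathbf z}\|$ over couplings of $\mathbf z\sim\mathbb Q$ and $\hat{\mathbf z}\sim\hat{\mathbb P}_N$. For $\epsilon>0$, let $\Omega$ consist of the distributions $\mathbb Q$ on $\mathcal Z$ with $W_1(\mathbb Q,\hat{\mathbb P}_N)\le\epsilon$.

**Corollary II.2.** *For every $\mathbf B$,*
$$\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}[h(\mathbf z)]\le\frac1N\sum_{i=1}^Nh(\mathbf z_i)+\epsilon\kappa,$$
*with equality when $\mathcal Z=\mathbb R^{p+K}$.*

*Proof.* By Theorem II.1,
$$h(\mathbf z)\le h(\hat{\mathbf z})+h(\mathbf z-\hat{\mathbf z})\le h(\hat{\mathbf z})+\kappa\|\mathbf z-\hat{\mathbf z}\|.$$
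Taking expectations and then the infimum over couplings yields
$$\mathbb E^{\mathbb Q}[h(\mathbf z)]\le\frac1N\sum_{i=1}^Nh(\mathbf z_i)+\kappa\,W_1(\mathbb Q,\hat{\mathbb P}_N), \tag{3}$$
which proves the inequality.

If $\mathcal Z=\mathbb R^{p+K}$, choose $\mathbf u$ with $\|\mathbf u\|\le1$ and $h(\mathbf u)=\kappa$. Translate a fraction $t\in(0,1)$ of the mass at each sample by $\epsilon\mathbf u/t$. This costs at most $\epsilon$, and by homogeneity the expected loss becomes
$$\frac1N\sum_{i=1}^N\big[(1-t)h(\mathbf z_i)+h(t\mathbf z_i+\epsilon\mathbf u)\big].$$
Letting $t\downarrow0$ gives equality. □

*Remark 2.2:* The coupling step is the growth rate argument of [1], [3]. Sending a small mass far away is also a known device; see [5].

Since $\kappa\le\|\mathbf v\|_*$, the worst-case loss of each $\mathbf B$ is bounded by the objective of
$$\inf_{\mathbf B}\ \frac1N\sum_{i=1}^N\|\mathbf y_i-\mathbf B'\mathbf x_i\|_1+\epsilon\|\mathbf v\|_*. \tag{4}$$
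This is the relaxation proposed in [1, Eq. (5)], which therefore remains valid in full generality.

### B. Exactness of the Column Norm

The inequality in Theorem II.1 can be strict.

**Example 1.** Take the Euclidean norm, $p=K=2$, and
$$\mathbf B=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
For every $\mathbf s\in\mathcal S$, the vector $\tilde{\mathbf B}'\mathbf s=(-s_1-s_2,\,-s_1+s_2,\,s_1,\,s_2)$ has squared length $6$, whereas $\mathbf v=(2,2,1,1)$. Hence
$$\kappa=\sqrt6<\sqrt{10}=\|\mathbf v\|_*.$$
The Kronecker powers of this matrix are $K\times K$ matrices with entries $\pm1$ and $\mathbf B'\mathbf B=K\mathbf I_K$. For them, $\kappa=\sqrt{K^2+K}$ and $\|\mathbf v\|_*=\sqrt{K^3+K}$. Thus (1) does not hold even up to a universal constant.

The gap in [1] is in the last step of the proof. Each coordinate of $|\tilde{\mathbf B}'\mathbf w|$ can reach the corresponding coordinate of $\mathbf v$, but different coordinates may need different $\mathbf w\in[-1,1]^K$.

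To decide when (1) holds, define $F(\mathbf a)\triangleq\|(\mathbf a,\mathbf 1)\|_*$ for $\mathbf a\in\mathbb R^p$ with $\mathbf a\ge\mathbf 0$, and put $\mathbf r\triangleq(v_1,\dots,v_p)$. The unit ball is invariant under coordinate sign changes, so $\|\boldsymbol\theta\|_*=\max_{\|\mathbf z\|\le1}|\boldsymbol\theta|'|\mathbf z|$. The dual norm is therefore a nondecreasing function of $|\boldsymbol\theta|$, a classical fact [10]. As $\tilde{\mathbf B}'\mathbf s=(-\mathbf B\mathbf s,\mathbf s)$, we obtain
$$\kappa=\max_{\mathbf s\in\mathcal S}F(|\mathbf B\mathbf s|),\qquad \|\mathbf v\|_*=F(\mathbf r),\qquad|\mathbf B\mathbf s|\le\mathbf r. \tag{5}$$
Say that $\mathbf s$ *aligns* row $i$ of $\mathbf B$ if the numbers $B_{i1}s_1,\dots,B_{iK}s_K$ are all nonnegative or all nonpositive. This is equivalent to $|(\mathbf B\mathbf s)_i|=v_i$.

**Proposition II.3.**

*(i) If one $\mathbf s\in\mathcal S$ aligns every row of $\mathbf B$, then (1) holds. For the $\ell_q$ norm with $1<q\le\infty$, this condition is also necessary.*

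*(ii) Fix $p$, $K\ge2$, and the norm. Then (1) holds for every $\mathbf B$ if and only if*
$$F(\mathbf a)=\max_{1\le i\le p}F(a_i\mathbf e_i)\quad\text{for all }\mathbf a\ge\mathbf 0. \tag{6}$$

*Proof.* (i) The condition says that $|\mathbf B\mathbf s|=\mathbf r$ for some $\mathbf s$, so it suffices by (5). For $1<q\le\infty$, the dual exponent is finite, so $F$ is strictly increasing in each coordinate. Then $F(|\mathbf B\mathbf s|)=F(\mathbf r)$ forces $|\mathbf B\mathbf s|=\mathbf r$.

(ii) Assume (6). Choose $i$ with $F(\mathbf r)=F(v_i\mathbf e_i)$, and choose $\mathbf s$ aligning row $i$. Then $|\mathbf B\mathbf s|\ge v_i\mathbf e_i$, so $\kappa\ge F(\mathbf r)$ and (1) follows.

Conversely, assume (1) for every $\mathbf B$. Write $\mathbf a=\mathbf b+\mathbf c$, where $\mathbf b,\mathbf c\ge\mathbf 0$ have disjoint supports. Let $\mathbf B$ have first two columns $(\mathbf b+\mathbf c)/2$ and $(\mathbf b-\mathbf c)/2$, and all other columns zero. Then $\mathbf r=\mathbf a$, and $\mathbf B\mathbf s$ ranges over $\pm\mathbf b,\pm\mathbf c$. By (1) and (5), $F(\mathbf a)=\max\{F(\mathbf b),F(\mathbf c)\}$. Splitting off one coordinate at a time gives (6). □

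*Remark 2.3:* By (i), the published equality holds under every absolute norm if $K=1$, if $p=1$, or if $\mathbf B$ has nonnegative entries. By (ii), it holds for every $\mathbf B$ under the $\ell_1$ norm, where $F(\mathbf a)=\max\{1,a_1,\dots,a_p\}$. This agrees with [3] and [7]. Under every other $\ell_q$ norm, it fails for some $\mathbf B$ as soon as $p,K\ge2$.

## III. PREDICTIVE PERFORMANCE

The two remaining theorems of [1] concern out-of-sample loss. They do not use (1), but they too cannot be reproved in their stated generality. Suppose the samples are independent copies of $\mathbf z$, with $\|\mathbf z\|\le R$ almost surely, and suppose $\|\mathbf v\|_*\le\bar B$. Then [1, Theorem III.3] asserts that, with probability at least $1-\delta$, a solution $\hat{\mathbf B}$ of (4) satisfies
$$\mathbb E\|\mathbf y-\hat{\mathbf B}'\mathbf x\|_1\le\frac1N\sum_{i=1}^N\|\mathbf y_i-\hat{\mathbf B}'\mathbf x_i\|_1+\frac{\bar BR}{\sqrt N}\Big(2+\sqrt{8\log(2/\delta)}\Big). \tag{7}$$
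For $K=1$, [1, Theorem III.2] makes the same assertion.

**Example 2.** Take the $\ell_1$ norm, $K=1$, $N=400$, $p=N^2$, and $\delta=1/2$. Let $\mathbf x$ be uniform on $\{\mathbf e_1,\dots,\mathbf e_p\}$ and let $y$ be an independent uniform sign, so that $R=2$. Writing $\boldsymbol\beta$ for $\mathbf B$, problem (4) minimizes
$$\frac1N\sum_{i=1}^N|y_i-\boldsymbol\beta'\mathbf x_i|+\epsilon\max\{1,\|\boldsymbol\beta\|_\infty\}.$$
If $\|\boldsymbol\beta\|_\infty>1$, clipping its entries to $[-1,1]$ lowers the penalty and increases no residual. Every solution therefore has $\|\mathbf v\|_*=1$, and we may take $\bar B=1$.

With probability at least $1-\binom N2/p>1/2$, the $\mathbf x_i$ are distinct. Some $\boldsymbol\beta\in[-1,1]^p$ then fits all samples, so every solution has zero training loss. On this event the right side of (7) equals $(2+\sqrt{8\log4})/10<1$. The left side is at least $1$, because $|1-b|+|1+b|\ge2$ for all real $b$. Hence (7) fails with probability greater than $\delta$.

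*Remark 3.1:* Inequality (3) supplies a guarantee that is valid for every norm considered here. Whenever the true distribution lies in $\Omega$, the expected loss of every $\mathbf B$ is at most its training loss plus $\epsilon\kappa$, and so at most its objective value in (4).

## IV. CONCLUSIONS

We computed the Wasserstein regularization constant for MLR from two facts: the loss is homogeneous, and it is a maximum of finitely many linear functions. The constant is the norm of $\tilde{\mathbf B}$ as an operator into $\ell_1$. The column norm of [1] always bounds it, so the relaxation proposed there stands. The published equality fails in general, and Proposition II.3 identifies the norms for which it holds for all coefficient matrices.
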